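# A Short Proof of Efficient Project Scheduling with Learning Opportunities

Claude

*Autonomous unpublished manuscript*

We consider projects without resource constraints in which an activity becomes shorter if it waits for other activities and learns from them. Learning is monotone, and all durations other than those of the source and sink remain positive. Hill and Vossen (2024) minimize the makespan by repeatedly rescheduling an acyclic subnetwork. Their main theorem states that this procedure is optimal and runs in polynomial time.

We give a short, self-contained proof. We compare the current schedule with an arbitrary feasible one, and show that the first activity that is behind catches up in the next iteration. This one observation yields both optimality and the iteration bound, for single and multiple learning opportunities alike. Counting each evaluation of a learning function as one operation, we obtain the original running times. The only change to the algorithm is that its stopping test ignores candidates that the current iteration has already considered. Some change is necessary, since the printed pseudocode need not terminate.

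*Key words*: project scheduling; autonomous learning; Bellman–Ford argument

## 1. Introduction

Experience gained in one part of a project can speed up the work in another. It may therefore pay to postpone an activity until a similar one is finished. Such decisions interact: two activities may each be able to teach the other, and an early finish in one place can make waiting worthwhile elsewhere. Since precedences and learning opportunities together may form cycles, the critical path method does not apply directly.

Hill and Vossen (2024) address this difficulty with the algorithms OptIter, for at most one teacher per activity, and OptIterGen, for any number of teachers. Their main result (Theorem 4) is that OptIterGen finds an optimal schedule in time

$$\mathcal O\big((|\mathcal V|+|\mathcal A|+|\mathcal L|(1+\log|\mathcal L|))\cdot|\mathcal V|\big),$$

where $\mathcal V$, $\mathcal A$ and $\mathcal L$ are the activities, precedences and learning opportunities. For OptIter the logarithm disappears (Theorem 2). Their analysis has three stages. It shows that solutions of certain min–max Bellman equations are optimal, and then that the final schedule solves these equations. Lastly, it bounds the number of iterations by means of a moving time threshold below which completion times are frozen.

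This note contributes the following:

- We replace the three stages by one comparison argument, supported by two lemmas of a few lines each. It needs neither optimality equations for the cyclic network nor a threshold, and it does not need to know that the acyclic subproblems are solved optimally.
- We obtain both running times from a single theorem, which also shows that all completion times are minimized simultaneously.
- We correct the printed stopping test, and we avoid an invariant of the original proof that can fail with multiple teachers.

Section 2 credits the ideas we use, and Section 3 fixes the model. Section 4 contains the complete proof. Section 5 compares it with the original analysis, and Section 6 concludes. Statement numbers and comments on the pseudocode refer to the manuscript version of Hill and Vossen (2024).

## 2. Related Literature

Without learning, earliest completion times follow from one pass through the precedence network (Kelley 1961). Learning opportunities of the present kind appear in Hill et al. (2021) for projects with limited resources. The model and algorithm below are due to Hill and Vossen (2024), whose analysis is the only earlier one known to us. Our two lemmas also go back to them (Lemmas 4 and 6, and a remark before Theorem 2), and we prove both in full. Their Proposition 1 uses induction along the topological order of a competing schedule to certify a solution of the Bellman equations. We apply that comparison to every intermediate schedule, where it also measures progress.

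This way of counting iterations comes from the Bellman–Ford algorithm, in which each round settles one more node of an optimal path (Bellman 1958). Bertsekas (2019) uses the acyclicity of an optimal policy in the same way to prove finite termination of value iteration for minimax shortest paths. The learning model is such a problem, although an activity may have exponentially many choices. OptIterGen resembles policy iteration, and our argument adapts the standard fact that policy iteration progresses at least as fast as value iteration (see Puterman 1994).

Finally, related min–max recursions arise in scheduling with AND/OR precedences (Adelson-Velsky and Levner 2002, Möhring et al. 2004) and in Knuth's (1977) generalization of Dijkstra's algorithm. Our proof invokes no result from the works mentioned in this section.

## 3. Project Scheduling with Learning Opportunities

The precedence network $(\mathcal V,\mathcal A)$ is acyclic, with a unique source $s$ and a unique sink $t\ne s$. Activity $j$ has duration $d_j$, where $d_s=d_t=0$. An arc $(i,j)\in\mathcal L$ allows $j$ to learn from $i$ by waiting for its completion. The predecessors and the possible teachers of $j$ are

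$$P_j=\{i:(i,j)\in\mathcal A\},\qquad T_j=\{i:(i,j)\in\mathcal L\}.$$

No learning arc is incident with $s$ or $t$. This holds in the model of Hill and Vossen, which excludes learning between activities joined by a precedence path.

If $j$ learns from $R\subseteq T_j$, its duration is $p_j(R)=d_j-l_j(R)$. The learning function $l_j$ is nondecreasing under inclusion, $l_j(\varnothing)=0$, and $p_j(R)>0$ for all $j\ne s,t$. Given completion times $u$, an activity $j\ne s$ that learns from $R$ can finish at time

$$f_j(u,R)=\max_{i\in P_j\cup R}u_i+p_j(R).$$

This value depends only on the entries $u_i$ with $i\in P_j\cup R$, and it is nondecreasing in each of them.

For a family $S=(S_j)$ of sets $S_j\subseteq T_j$, let $\mathcal G(S)$ be the precedence network together with all arcs $(i,j)$ for $i\in S_j$. A *schedule* is a pair $(u,S)$ such that $\mathcal G(S)$ is acyclic and

$$u_s=0,\qquad u_j=f_j(u,S_j)\quad\text{for all } j\ne s. \tag{1}$$

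The members of $S_j$ are the *active* teachers of $j$, and the makespan $u_t$ is the length of a longest path in $\mathcal G(S)$. Problem **PSP-ML** asks for a schedule of minimum makespan. Problem **PSP-SL** is the special case in which $|T_j|\le1$ for all $j$ and every learning opportunity has positive benefit.

As is implicit in the original bounds, we count an arithmetic operation, a comparison, or an evaluation of $l_j$ as one step. We write $\Delta=\max\{1,\max_j|T_j|\}$.

## 4. Project Scheduling with Single or Multiple Learning Opportunities

### 4.1. An Example Project

Let three activities $a,b,c$ with durations $1,4,6$ lie in parallel between $s$ and $t$. Let $T_a=\varnothing$, $T_b=\{c\}$ and $T_c=\{a,b\}$, and suppose that any nonempty set of teachers reduces the learner's duration to $1$. The learning arcs between $b$ and $c$ form a cycle. Without learning the makespan is $6$, whereas running $a,c,b$ in sequence gives $3$. We return to this project in Section 5.2.

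### 4.2. Optimization Strategies: The Acyclic Case

An activity that waits for one teacher may as well learn from all earlier ones. Given completion times $u$, a set $X\subseteq T_j$ and $i\in X$, define the *prefix* $X[i]=\{h\in X:u_h\le u_i\}$.

**Lemma 1.** *Let $\varnothing\ne R\subseteq X\subseteq T_j$, and let $i\in R$ have the largest completion time in $R$. Then $R\subseteq X[i]$ and*

$$u_i+p_j(X[i])\le f_j(u,X[i])\le f_j(u,R).$$

*Proof.* The inclusion holds by the choice of $i$, and the first inequality holds because $i\in X[i]$. Enlarging $R$ to $X[i]$ leaves the maximum in $f_j$ unchanged and does not increase $p_j$. ∎

Suppose that each activity $j$ is *offered* a set of teachers $K_j\subseteq T_j$, and that $\mathcal G(K)$ is acyclic. The procedure $\mathrm{Pass}(K)$ sets $u_s=0$ and $S_s=\varnothing$, and visits the other activities in a topological order of $\mathcal G(K)$. It sets

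$$u_j=\min_{R\subseteq K_j}f_j(u,R) \tag{2}$$

and records a minimizer $S_j$, breaking ties arbitrarily. The result $(u,S)$ is a schedule, since $\mathcal G(S)$ is a subgraph of $\mathcal G(K)$.

By Lemma 1, it suffices to try the empty set and the prefixes of $K_j$ in (2), which requires one sort and one scan of $K_j$. This is the procedure TopoSortOptGen of Hill and Vossen.

### 4.3. Optimization Strategies: The General Case

In general we cannot offer all teachers at once. Instead, the current completion times determine the *candidates*

$$C_j(u)=\bigcup\big\{\,T_j[i]\;:\;i\in T_j,\ \ u_i+p_j(T_j[i])<u_j\,\big\}. \tag{3}$$

Prefixes are nested, so one sort and one scan of $T_j$ find this set. Every improving set $R\subseteq T_j$ consists of candidates:

$$f_j(u,R)<u_j\quad\Longrightarrow\quad R\subseteq C_j(u). \tag{4}$$

This is trivial for $R=\varnothing$, and otherwise follows from Lemma 1 with $X=T_j$. The next lemma shows that the candidates can safely be offered alongside the active teachers.

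**Lemma 2.** *Let $(u,S)$ be a schedule, and let $K'_j=S_j\cup C_j(u)$ for all $j$. Then $\mathcal G(K')$ is acyclic, and $\mathrm{Pass}(K')$ returns completion times $u'\le u$.*

*Proof.* Every arc $(h,j)$ of $\mathcal G(K')$ with $j\ne t$ satisfies $u_h<u_j$. Indeed, since $p_j>0$, this follows from (1) if $h\in P_j\cup S_j$ and from (3) if $h\in C_j(u)$. As no arc leaves $t$, there is no cycle.

Next, $u'_s=u_s=0$. Since $S_j\subseteq K'_j$, induction along a topological order of $\mathcal G(K')$ gives $u'_j\le f_j(u',S_j)\le f_j(u,S_j)=u_j$. ∎

Hence every pass of Algorithm 1 is well defined. The algorithm is OptIterGen, and on PSP-SL it is OptIter, except that the printed stopping test $C_j(u)=\varnothing$ is replaced by $C_j(u)\subseteq K_j$ (see Section 5.1).

> **Algorithm 1**
>
> 1. Set $K_j\leftarrow\varnothing$ for all $j$.
> 2. Compute $(u,S)\leftarrow\mathrm{Pass}(K)$.
> 3. If $C_j(u)\subseteq K_j$ for all $j$, return $(u,S)$.
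> 4. Set $K_j\leftarrow S_j\cup C_j(u)$ for all $j$, and go to step 2.

**Theorem 1.** *On every instance of PSP-ML, Algorithm 1 stops after at most $|\mathcal V|$ passes. It returns a schedule that minimizes every completion time, and in particular the makespan. In the cost model of Section 3, its running time is*

$$\mathcal O\big((|\mathcal V|+|\mathcal A|+|\mathcal L|(1+\log\Delta))\cdot|\mathcal V|\big).$$

*Proof.* Fix any schedule $(v,R)$ and a topological order of $\mathcal G(R)$. After a pass with output $u$, call activity $j$ *late* if $u_j>v_j$. We claim that *if some activity is late, then another pass takes place, after which fewer activities are late.*

Let $j$ be the first late activity in the fixed order. Then $j\ne s$, and no member of $P_j\cup R_j$ is late, so

$$f_j(u,R_j)\le f_j(v,R_j)=v_j<u_j.$$

Thus $R_j\not\subseteq K_j$ by (2), whereas $R_j\subseteq C_j(u)$ by (4). The stopping test therefore fails, and the next pass offers all of $R_j$ to $j$. Its output satisfies $u'\le u$ by Lemma 2, and hence

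$$u'_j\le f_j(u',R_j)\le f_j(u,R_j)\le v_j.$$

So $j$ is no longer late, and no activity has become late. This proves the claim.

The first two activities in the fixed order are never late. The first is $s$, and the second has $P_j=\{s\}$ and $R_j=\varnothing$, so that $u_j\le d_j=v_j$. By the claim, $u\le v$ therefore holds whenever the algorithm stops, and also after pass $|\mathcal V|-1$. Since $(v,R)$ was arbitrary, in both situations $u$ minimizes every completion time. If pass $|\mathcal V|$ takes place, it must then leave $u$ unchanged, by Lemma 2. The candidates are thus the ones just offered, and the algorithm stops.

Each iteration consists of a topological sort, a scan of the arcs, and two sorts and scans of at most $|T_j|$ teachers for each $j$. This takes $\mathcal O(|\mathcal V|+|\mathcal A|+|\mathcal L|(1+\log\Delta))$ steps. ∎

Since $\Delta\le|\mathcal L|$ whenever $\mathcal L\ne\varnothing$, this gives the bound of Hill and Vossen's Theorem 4. Setting $\Delta=1$ gives the bound of their Theorem 2.

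## 5. Comparison with the Original Analysis

Nothing in this section is needed for the proof of Theorem 1.

### 5.1. The Stopping Test

The original pseudocode stops when all sets $C_j(u)$ are empty. That condition implies ours, and by Lemma 2 any passes made after our test is met preserve optimality. The printed algorithms are therefore optimal whenever they stop, which is the content of Theorems 1 and 3 of Hill and Vossen. If they have not stopped earlier, they hold an optimal schedule after $|\mathcal V|-1$ passes.

Taken literally, however, they need not stop. Consider activities $x,y,z$ between $s$ and $t$ with durations $1,2,2$, a precedence $(y,z)$, and a learning opportunity $(x,z)$ with benefit $1$. Every schedule has $u_x=1$ and $u_z\ge3$. Hence $u_x+p_z(\{x\})=2<u_z$, and $x$ remains a candidate forever.

The text accompanying the pseudocode speaks of non-active candidates, which suggests the test $C_j(u)\subseteq S_j$. This is equivalent to our test when each $l_j$ is strictly increasing, as in PSP-SL. One direction follows from $S_j\subseteq K_j$. For the other, suppose that $\varnothing\ne C_j(u)\subseteq K_j$, and let $i$ be a member of $C_j(u)$ that finishes last. By (3) and (2),

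$$u_i+p_j(C_j(u))<u_j\le f_j(u,C_j(u)).$$

So some predecessor of $j$ finishes after all its candidates, and adding them to $S_j$ does not delay the start of $j$. As $S_j$ is a minimizer and $l_j$ is strictly increasing, they already belong to $S_j$.

Without strict monotonicity, this test can fail as well. If the benefit above is $0$, then $x$ is still always a candidate, but TopoSortOptGen breaks the tie in favor of not learning. Step 3 of Algorithm 1 handles all these cases.

### 5.2. The Measure of Progress

The original proof of Theorem 4 uses the threshold

$$\min_{j:\,C_j(u)\ne\varnothing}\ \max_{i\in C_j(u)}u_i.$$

It asserts that activities finishing by this time take part in no candidate opportunity of the next iteration. Table 1 shows that this can fail. After the first pass the threshold is $4=u_b$, yet $b$ receives a candidate after the second pass and improves in the third. The set of late activities, in contrast, shrinks with every pass.

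**Table 1. Algorithm 1 on the project of Section 4.1, with lateness measured against the sequence $a,c,b$.**

| Pass | $(u_a,u_b,u_c)$ | $C_b(u)$ | $C_c(u)$ | Late activities |
|---|---|---|---|---|
| 1 | $(1,4,6)$ | $\varnothing$ | $\{a,b\}$ | $c,b,t$ |
| 2 | $(1,4,2)$ | $\{c\}$ | $\varnothing$ | $b,t$ |
| 3 | $(1,3,2)$ | $\varnothing$ | $\varnothing$ | none |

## 6. Conclusion

With its stopping test corrected, the algorithm of Hill and Vossen is optimal and fast for the same reason: each pass repairs the first activity that is late relative to any given schedule. The argument uses monotone learning only to restrict attention to prefixes, and positive durations only to exclude cycles. It may therefore be useful for other scheduling models in which waiting for optional predecessors shortens an activity.
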